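# Reward-Weighted Regression with a Fixed Batch: Collapse and a Square-Root Law

Claude

*Autonomous unpublished manuscript*

## Abstract

Reward-weighted regression (RWR) samples actions from a policy and refits the policy to them, using their rewards as weights. With exact expectations it never decreases the expected reward. We ask how much of this guarantee survives when every round uses $N$ samples, for Gaussian policies with fixed covariance. We give one smooth deterministic reward on the line for which exact RWR always finds the global optimum, while for every sufficiently large fixed $N$ the expected reward tends to zero almost surely. We then show that a batch of order $\sqrt T$ is necessary to retain the initial reward for $T$ rounds. Up to logarithms, it is also sufficient for every reward in one dimension and for every log-concave objective in any dimension. A batch of order $T^{3/4}$, again up to logarithms, always suffices. If weighting is replaced by rejection sampling, the necessary and sufficient order falls to $\log T$.

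## 1 Introduction

Section 1.1 describes the problem and earlier work, Section 1.2 lists the results, and Section 1.3 outlines the paper.

### 1.1 Background and motivation

RWR treats policy search as expectation maximization (EM) (Dayan and Hinton, 1997; Peters and Schaal, 2007). For a Gaussian policy with fixed covariance, the new mean is the reward-weighted average of the sampled actions. This update also underlies model predictive path integral control (Williams et al., 2017). The variant that keeps or discards samples instead of weighting them is the basis of self-training with a verifier (Singh et al., 2024). The main attraction of these methods is that the exact update improves the expected reward without a step size or any regularity of the reward.

Much of the theory concerns the exact update. Štrupl et al. (2022) proved global convergence of exact RWR without function approximation, and Ferbach et al. (2024) proved reward improvement for retraining on curated data in the infinite-sample limit. For Monte Carlo EM (Wei and Tanner, 1990), a single round can decrease the objective. The usual remedy is to increase the sample size (Booth and Hobert, 1999; Caffo et al., 2005), and Fort and Moulines (2003) proved convergence of a stabilized algorithm whose sample sizes tend to infinity.

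Results for a fixed sample size are more restricted. Chan and Ledolter (1995) showed that the iterates come close to a local maximizer with high probability, and Nielsen (2000) gave conditions for ergodicity of stochastic EM. Livnat et al. (2014) proved that a fixed population suffices for a related iteration on product distributions, with a Boolean reward and weak selection. Fu et al. (2026) gave finite-sample bounds for a different update, in which a language model supplies its own reward.

These results leave two questions open. *Does a large fixed batch keep RWR from losing its reward in the long run? If not, how large must the batch be for $T$ rounds?* Adding up the errors of the individual rounds gives a sufficient batch size that is linear in $T$. We know of no better bound that is uniform over rewards, and of no polynomial lower bound.

### 1.2 Our contributions

We study both questions for Gaussian policies with fixed covariance.

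1. **Collapse at every large batch size.** The answer to the first question is no. Theorem 1 gives an explicit reward whose objective has a single critical point, yet RWR escapes to infinity almost surely for every sufficiently large $N$.

2. **A square-root law.** Theorem 2 shows that the expected reward can shrink by a factor $\exp(-cT/N^2)$ in $T$ rounds, even from the optimum of a log-concave objective. Theorem 3 matches the order $T/N^2$, up to logarithms, for all rewards in dimension one and all log-concave objectives in any dimension.

3. **A sublinear batch for all rewards.** For arbitrary measurable rewards in any fixed dimension, Theorem 3 reduces the sufficient batch size from order $T$ to order $T^{3/4}$, up to logarithms. We do not determine the exact exponent in this general case.

4. **An exponential separation between weighting and rejection.** If each action is accepted with probability equal to its reward, then order $\log T$ accepted actions per round suffice for every reward (Theorem 4). This order is optimal.

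### 1.3 Organization of the paper

Section 2 defines the model and Section 3 states the results. Section 4 translates them to two related algorithms, and Section 5 discusses the techniques and remaining questions. Appendix A collects standard tools and Appendix B contains preparatory lemmas. The theorems are proved in Appendices C–E.

## 2 Model and analysis setups

We define the objective in Section 2.1 and the performance metric in Section 2.2.

### 2.1 Gaussian policies and rewards

An action $x\in\mathbb R^d$ yields a reward $W\in[0,1]$ whose law depends measurably on $x$. Separate evaluations are conditionally independent. Let $w(x)=\mathbf E[W\mid x]$, and assume that $w$ is not zero almost everywhere. The reward is *deterministic* if $W=w(x)$.

The policy with parameter $\theta$ is $\mathcal N(\theta,I_d)$. Any other fixed nonsingular covariance reduces to this one by a linear change of variables. With $Z\sim\mathcal N(0,I_d)$, the objective and its logarithm are
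$$F(\theta)=\mathbf E\,w(\theta+Z),\qquad L(\theta)=\log F(\theta).$$
The function $F$ is smooth and takes values in $(0,1]$.

### 2.2 Metric

For iterates started at a deterministic point $\theta_0$, write $F_0=F(\theta_0)$ and
$$\mathrm{Loss}_T=1-\min_{0\le t\le T}\frac{F(\theta_t)}{F_0}.$$
This is the largest fraction of the initial expected reward that is lost during the first $T$ rounds.

The letters $c$ and $C$ denote positive absolute constants that may change between occurrences. We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|_p$ for the $L^p$ norm of a random variable, and $\mathcal F_t$ for the history up to the computation of $\theta_t$.

## 3 Main results

Section 3.1 defines the algorithms and Section 3.2 recalls the exact guarantee. Sections 3.3 and 3.4 treat weighting, and Section 3.5 treats rejection.

### 3.1 Algorithms

**Algorithm 1 (RWR).** For $t=0,1,\ldots$:

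1. Draw independent $X_1,\ldots,X_N\sim\mathcal N(\theta_t,I_d)$ and observe their rewards $W_1,\ldots,W_N$.
2. Set $\theta_{t+1}=\sum_jW_jX_j/\sum_jW_j$. If the denominator is zero, set $\theta_{t+1}=\theta_t$.

**Algorithm 2 (Rejection sampling).** For $t=0,1,\ldots$:

1. Draw independent actions from $\mathcal N(\theta_t,I_d)$, accepting each with probability equal to its reward, until $N$ have been accepted.
2. Let $\theta_{t+1}$ be the average of the accepted actions.

A round of Algorithm 2 uses $N/F(\theta_t)$ evaluations on average. While the loss is at most $1/2$, the expected costs of the two algorithms differ by a factor of at most $2/F_0$.

### 3.2 Preliminary analysis

Both algorithms approximate the exact update
$$M(\theta)=\theta+\frac{\mathbf E[w(\theta+Z)Z]}{F(\theta)}=\theta+\nabla L(\theta).$$
Its Jacobian is the covariance matrix of an accepted action. Hence
$$I+\nabla^2L\succeq0. \tag{1}$$
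In particular, $M$ is nondecreasing when $d=1$. Taylor's theorem and (1) give, for every $\xi\in\mathbb R^d$,
$$L(M(\theta)+\xi)\ge L(\theta)+\tfrac12|\nabla L(\theta)|^2-\tfrac12|\xi|^2. \tag{2}$$

Taking $\xi=0$ recovers the exact guarantee. For fixed $F_0$, the sampling error has squared norm of order $d/N$, so summing (2) bounds the loss by order $dT/N$. The results below determine how much of this error can actually accumulate.

### 3.3 Collapse at every large batch size

Define the periodic function
$$h(x)=\Big(\frac{3+\cos(x/2)-\sin x}{6}\Big)^{1/2}.$$

**Theorem 1.** *There are absolute constants $\omega$, $N_0$ and $c>0$ such that the deterministic reward*
$$w(x)=\frac{1+h(x)\cos\big(\omega(x+x^3/3)\big)}{2(1+x^2)},\qquad x\in\mathbb R,$$
*has the following properties.*

*(i) The objective $F$ has exactly one critical point, its global maximizer. The iteration $\theta_{t+1}=M(\theta_t)$ converges to it from every starting point.*

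*(ii) For every $N\ge N_0$ and every starting point, Algorithm 1 almost surely satisfies*
$$\liminf_{t\to\infty}\frac{\theta_t}{t}\ge\frac cN\qquad\text{and}\qquad F(\theta_t)\to0.$$

The rapid oscillation averages out of the mean reward, but leaves a periodic pattern in its second moment. This pattern controls both the bias and the variance of the weighted average. The function $h$ is chosen so that the two combine into a net rightward velocity of order $1/N$. Far from the origin, this velocity exceeds the restoring gradient.

### 3.4 The square-root law

The escape in Theorem 1 can take a long time to begin. If the reward may depend on $N$, a constant fraction of the expected reward can be lost in order $N^2$ rounds.

**Theorem 2.** *For every $N\ge N_0$ there is a reward on $\mathbb R$ such that $F$ is log-concave, $F$ is maximized at $\theta_0=0$, $F_0\ge1/4$, and Algorithm 1 satisfies*
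$$\mathbf P\Big(F(\theta_T)\le F_0\,e^{-cT/N^2}\Big)\ge1-\frac{CN}{T}\qquad\text{for all }T\ge1. \tag{3}$$
*There is also a smooth deterministic reward with $F_0\ge1/4$ that satisfies (3).*

The examples extend to any dimension by letting the reward depend only on the first coordinate. Let $1/T\le\varepsilon\le1/2$. If a batch size $N\ge N_0$ guarantees $\mathbf P(\mathrm{Loss}_T\le\varepsilon)\ge1/2$ for these rewards, then (3) forces
$$N\ge c\sqrt{T/\varepsilon}.$$

**Theorem 3.** *There is an absolute constant $C$ for which the following holds. Let $\delta\in(0,1)$, $\Lambda=\log(16NT/\delta)$ and $A=(\Lambda/F_0)^C$. Put*
$$\varepsilon=\begin{cases}A\Big(\dfrac dN+\dfrac T{N^2}\Big)&\text{if }d=1\text{ or }F\text{ is log-concave},\\[3mm] A\,d^3\Big(\dfrac1N+\dfrac T{N^{4/3}}\Big)&\text{otherwise.}\end{cases}$$
*If $\varepsilon\le1/2$, then Algorithm 1 satisfies $\mathbf P(\mathrm{Loss}_T>\varepsilon)\le\delta$.*

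In the first case, with $F_0$ bounded below, a batch of order $d/\varepsilon+\sqrt{T/\varepsilon}$ suffices up to logarithms. The second term matches the lower bound in both $T$ and $\varepsilon$.

### 3.5 Rejection sampling

**Theorem 4.** *Let $r=(2\log(1/F_0)+4)^{1/2}$. For every reward, all $d,N,T\ge1$ and all $\varepsilon\in(0,1]$, Algorithm 2 satisfies*
$$\mathbf P(\mathrm{Loss}_T>\varepsilon)\le T\,\big(6Tr\sqrt N\big)^d\,e^{-N\varepsilon}.$$

For fixed $d$, $F_0$, $\varepsilon$ and failure probability, $N=O(\log T)$ therefore suffices.

This order is also necessary. Take $w(x)=e^{-x^2/2}$, $\theta_0=0$ and $\varepsilon\le1/2$. Then $F(\theta)/F_0=e^{-\theta^2/4}$, and given the past, $\theta_{t+1}\sim\mathcal N(\theta_t/2,1/(2N))$. Each round has conditional probability at least $\mathbf P(Z^2>16N\varepsilon)\ge ce^{-16N\varepsilon}$ of producing $\theta_{t+1}^2>8\varepsilon$, which means a loss above $\varepsilon$. Hence
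$$\mathbf P(\mathrm{Loss}_T\le\varepsilon)\le\exp\big(-cTe^{-16N\varepsilon}\big).$$

## 4 Applications

**Path integral planning.** Consider a planner that repeatedly perturbs a control vector with Gaussian noise and averages the perturbed vectors with weights $\exp(-\mathrm{cost}/\lambda)$. For a fixed nonnegative cost and fixed $\lambda>0$, this is Algorithm 1. The reward in Theorem 1 is strictly positive, so it corresponds to a smooth cost that tends to infinity with $|x|$. On this cost the planner diverges for every sufficiently large fixed number of rollouts. For a convex cost, $F$ is log-concave by (A5) below, and the first bound of Theorem 3 applies.

**Monte Carlo EM.** Let $X\sim\mathcal N(\theta,I_d)$ be a latent variable, and let $w(x)$ be the conditional likelihood of the data, assumed bounded and scaled to $[0,1]$. Then $F$ is proportional to the likelihood. Algorithm 1 performs the E-step by importance sampling from the latent distribution, and Algorithm 2 performs it by rejection sampling. The two implement the same EM map, but their worst-case sample requirements are respectively polynomial and logarithmic in the number of iterations.

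## 5 Discussion and extensions

A fixed batch does not preserve the improvement guarantee of RWR. We close by relating the proofs to earlier ideas and stating what remains open.

### 5.1 Discussion

The order-$1/N$ bias of self-normalized importance sampling is classical (see Agapiou et al., 2017). In population genetics it appears as selection against variance in offspring number (Gillespie, 1974). Directed motion from periodic drift and periodic noise is the ratchet effect of Büttiker (1987) and Landauer (1988). Ziyin et al. (2022) showed that multiplicative noise can make stochastic gradient descent converge to a local maximum. Theorems 1 and 2 realize a ratchet through the reward alone, for an algorithm whose exact form is monotone.

The log-concave case of Theorem 3 uses the moving comparison point of Zamani and Glineur (2023), which Liu and Zhou (2024) developed for stochastic gradients. The general case uses an "improve or localize" argument in the spirit of Jin et al. (2018).

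Theorem 4 rests on the exact reversibility of Algorithm 2. Invariant measures involving a power of the likelihood are familiar from data cloning (Doucet et al., 2002; Lele et al., 2007), where the parameter is drawn from a posterior. They also arise in Lande's (1976) diffusion approximation for a mean phenotype. Our proof needs neither a posterior draw nor an approximation.

### 5.2 Extensions

For $d\ge2$ without log-concavity, we have only placed the exponent of $T$ between $1/2$ and $3/4$. We have not optimized the constants or the dependence on $F_0$ and $d$. The lower bounds are worst-case statements and do not predict the size of the effect on typical control tasks. Learned covariances and other policy families need different arguments.

## Appendix A. Existing results

We use standard martingale theorems and the following facts.

**(A1)** The sub-Gaussian norm $\|\cdot\|_{\psi_2}$ is monotone in the absolute value of its argument, and centering increases it by at most a constant factor. Independent centered variables satisfy $\|\sum_jY_j\|_{\psi_2}^2\le C\sum_j\|Y_j\|_{\psi_2}^2$. A centered variable satisfies $\mathbf Ee^{sY}\le\exp(Cs^2\|Y\|_{\psi_2}^2)$ for all $s\in\mathbb R$ (Vershynin, 2018, Chapter 2).

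**(A2)** (Chernoff.) The average of $N$ i.i.d. $[0,1]$-valued variables with mean $m$ is below $m/2$ with probability at most $e^{-Nm/8}$.

**(A3)** (Marcinkiewicz–Zygmund.) For i.i.d. $Y_j$ and $p\ge2$, we have $\|N^{-1}\sum_jY_j-\mathbf EY_1\|_p\le C_p\|Y_1\|_pN^{-1/2}$.

**(A4)** (A. A. Markov.) A polynomial $P$ of degree at most $k$ satisfies $\sup_I|P'|\le(2k^2/\ell)\sup_I|P|$ on any interval $I$ of length $\ell$.

**(A5)** (Prékopa.) The convolution of two log-concave functions is log-concave.

## Appendix B. Preparation

Put $f=F_0/2$ and $K=C_1f^{-3}$, where $C_1\ge1$ is a sufficiently large absolute constant.

Let $\mathrm{He}_j$ be the $j$th Hermite polynomial. For a unit vector $u$, we have $\partial_u^jF(\theta)=\mathbf E[w(\theta+Z)\mathrm{He}_j(\langle u,Z\rangle)]$. The Cauchy–Schwarz inequality gives
$$|\partial_u^jF|\le\sqrt{j!\,F}. \tag{4}$$
Thus $F$ is $1$-Lipschitz, and
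$$|\nabla L|\le F^{-1/2},\qquad|\partial_u^2L|\le3F^{-1},\qquad|\partial_u^3L|\le9F^{-3/2}.$$
By polarization, the operator norms of $I+\nabla^2L$ and $\nabla^3L$ are at most $K$ on $\{F\ge f\}$.

For Algorithm 1, define the sampling error $\xi_t=\theta_{t+1}-M(\theta_t)$.

**Lemma 5.** *There are $\mathcal F_t$-measurable vectors $b_t$ and $\mathcal F_{t+1}$-measurable vectors $\eta_t$ such that*
$$|b_t|\le\frac KN,\qquad\mathbf E\big[e^{\langle u,\eta_t\rangle}\mid\mathcal F_t\big]\le e^{K|u|^2/(2N)}\quad\text{for all }u\in\mathbb R^d,$$
*and $\mathbf P\big(F(\theta_t)\ge f,\ \xi_t\ne b_t+\eta_t\big)\le e^{-Nf/8}$.*

*Proof.* Condition on $\mathcal F_t$, and write $F=F(\theta_t)$ and $g=\nabla L(\theta_t)$. If $F<f$, take $b_t=\eta_t=0$. Otherwise put $Z_j=X_j-\theta_t$ and
$$\bar W=\frac1N\sum_jW_j,\qquad\zeta=\frac1{NF}\sum_jW_j(Z_j-g),\qquad\mathcal B=\{\bar W\ge F/2\}.$$
Set $b_t=\mathbf E[\xi_t\mathbf 1_{\mathcal B}]$ and $\eta_t=\xi_t\mathbf 1_{\mathcal B}-b_t$. The last assertion follows from (A2).

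Let $u$ be a unit vector. The variables $W_j\langle u,Z_j-g\rangle$ are independent and centered, with absolute value at most $|\langle u,Z_j\rangle|+F^{-1/2}$. By (A1),
$$\|\langle u,\zeta\rangle\|_{\psi_2}\le CF^{-3/2}N^{-1/2}.$$
On $\mathcal B$ we have $\xi_t=\zeta F/\bar W$, so $|\langle u,\xi_t\rangle|\mathbf 1_{\mathcal B}\le2|\langle u,\zeta\rangle|$. The bound on $\eta_t$ follows from (A1).

Finally, $\mathbf E\zeta=0$, and $|(F/\bar W)\mathbf 1_{\mathcal B}-1|\le2|\bar W-F|/F$ both on and off $\mathcal B$. Since $\mathrm{Var}(\bar W)\le F/N$,
$$|\langle u,b_t\rangle|\le\|\langle u,\zeta\rangle\|_2\cdot\frac2{\sqrt{NF}}\le\frac C{F^2N}.\qquad\blacksquare$$

The next lemma is deterministic. It limits how a monotone recursion can cross an interval.

**Lemma 6.** *Let $q:\mathbb R\to\mathbb R$ be differentiable, with $u\mapsto u+q'(u)$ nondecreasing. Suppose that $u_{i+1}=u_i+q'(u_i)+\xi_i$ for $0\le i<n$, where*
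$$\Big|\sum_{i=s}^{t-1}\xi_i\Big|\le\sqrt{\alpha(t-s)}\qquad(0\le s<t\le n).$$
*If $u_0\le z<z+\ell\le u_n$ and $q'\le\gamma$ on $[z,z+\ell]$, then some $j\in\{1,\ldots,n\}$ satisfies*
$$\ell\le\gamma j+\sqrt{\alpha j}.$$

*Proof.* Let $t$ be the first index with $u_t\ge z+\ell$, and let $s$ be the last index before $t$ with $u_s\le z$. Monotonicity gives $u_{s+1}\le z+\gamma+\xi_s$. For $s<i<t$, the point $u_i$ lies in the interval, so $u_{i+1}\le u_i+\gamma+\xi_i$. Add these inequalities and take $j=t-s$. $\blacksquare$

## Appendix C. Proofs for the lower bounds

Throughout this appendix, $d=1$.

### C.1 A coordinate with positive drift

Put $v=1+h^2/2$, $V(\theta)=\mathbf Ev(\theta+Z)$ and $a=V+V''$. Direct computation gives
$$V(\theta)=\frac54+\frac{e^{-1/8}\cos(\theta/2)-e^{-1/2}\sin\theta}{12},\qquad a(\theta)=a_0+a_1\cos(\theta/2),$$
where $a_0=5/4$ and $a_1=e^{-1/8}/16$. Gaussian integration by parts gives
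$$\mathbf E[v(\theta+Z)Z]=V'(\theta),\qquad\mathbf E[v(\theta+Z)Z^2]=a(\theta). \tag{5}$$

**Lemma 7.** *There are a constant $c_0>0$ and a smooth function $\psi$, with $\psi(0)=0$ and $\psi'$ positive and periodic, such that*
$$\tfrac12a\psi''-V'\psi'\ge3c_0\quad\text{on }\mathbb R.$$

*Proof.* Let $Q=2V'/a$, and let $\bar Q$ be its mean over the period $4\pi$. The term $\sin(\theta/2)$ in $V'$ contributes nothing to this mean, because $a$ is even. Thus $\bar Q$ is a negative multiple of
$$\int_0^{4\pi}\frac{\cos\theta}{a(\theta)}\,d\theta=\int_0^{4\pi}\cos\theta\cdot\frac{a_0}{a_0^2-a_1^2(1+\cos\theta)/2}\,d\theta.$$
The equality follows by averaging the integrands at $\theta$ and $\theta+2\pi$. The last fraction is strictly increasing in $\cos\theta$, and $\cos\theta$ has mean zero, so the integral is positive. Hence $\bar Q<0$.

Define $\psi'(\theta)=\exp\int_0^\theta(Q(x)-\bar Q)\,dx$. This function is positive and periodic, and
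$$\tfrac12a\psi''-V'\psi'=-\tfrac12\bar Q\,a\,\psi'.$$
The right side is continuous, periodic and positive, so it has a positive minimum. $\blacksquare$

**Lemma 8.** *There are absolute constants $\kappa_0\in(0,1]$ and $N_0$ with the following property. Let $N\ge N_0$ and $\theta\in\mathbb R$. Let $(Z_j,Y_j)$ be independent copies of a pair $(Z,Y)$, where $Z$ is standard normal and $e^{-|Z|}/20\le Y\le2e^{|Z|}$. Suppose that*
$$\max\Big\{|\mathbf EY-1|,\ |\mathbf E[YZ]|,\ |\mathbf E[Y^2Z]-V'(\theta)|,\ |\mathbf E[Y^2Z^2]-a(\theta)|\Big\}\le\frac{\kappa_0}N. \tag{6}$$
*Then $\Delta=\sum_{j\le N}Y_jZ_j/\sum_{j\le N}Y_j$ satisfies*
$$\mathbf E\psi(\theta+\Delta)-\psi(\theta)\ge\frac{c_0}N,\qquad\mathbf E\Delta^2\le\frac CN.$$

*Proof.* Put $S=N^{-1}\sum_jY_jZ_j$ and $D=N^{-1}\sum_jY_j-1$. For each fixed $p\ge2$, (A3) and (6) give $\|S\|_p+\|D\|_p\le C_pN^{-1/2}$. Jensen's inequality gives $\|(1+D)^{-1}\|_p\le\|Y^{-1}\|_p\le C_p$. Hence $\|\Delta\|_p\le C_pN^{-1/2}$ by Hölder's inequality.

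Since $\Delta(1+D)=S$, we have
$$\Delta=S-\Delta D=S-SD+\Delta D^2.$$
By independence and (6),
$$\mathbf E[SD]=\frac{V'(\theta)}N+O(N^{-2}),\qquad\mathbf ES^2=\frac{a(\theta)}N+O(N^{-2}).$$
Consequently,
$$\mathbf E\Delta=\mathbf E[YZ]-\frac{V'(\theta)}N+O(N^{-3/2}),\qquad\mathbf E\Delta^2=\frac{a(\theta)}N+O(N^{-3/2}),$$
and $\mathbf E|\Delta|^3=O(N^{-3/2})$. All implied constants are absolute.

The first three derivatives of $\psi$ are bounded. Taylor's theorem and Lemma 7 therefore yield
$$\mathbf E\psi(\theta+\Delta)-\psi(\theta)\ge\frac{3c_0-\kappa_0\sup\psi'}N-CN^{-3/2}.$$
Choose $\kappa_0\le c_0/\sup\psi'$, and then choose $N_0$ large. $\blacksquare$

### C.2 Rewards that satisfy the drift condition

We use rewards of the form
$$W=\tfrac12\chi(x)\big(1+h(x)\cos U\big), \tag{7}$$
where $\chi:\mathbb R\to(0,1]$ is smooth and $|(\log\chi)'|\le1$. There are three choices of the phase $U$, each with an associated error level $\sigma(\theta)$.

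| Choice | Phase $U$ | $\sigma(\theta)$ |
|---|---|---|
| (a) | uniform on $[0,2\pi]$, drawn afresh at each evaluation | $0$ |
| (b) | $N^2x$ | $N^{-2}$ |
| (c) | $\omega(x+x^3/3)$ | $1/(\omega(1+\theta^2))$ |

At the parameter $\theta$, put $X=\theta+Z$, $\Xi=\chi(X)/\chi(\theta)$ and $Y=2W/\chi(\theta)$. Rescaling the weights does not change Algorithm 1, so its step is the variable $\Delta$ of Lemma 8. Since $e^{-|Z|}\le\Xi\le e^{|Z|}$ and $h^2\le5/6$, the required bounds on $Y$ hold.

**Lemma 9.** *The left side of (6) is at most $C\big(\|\Xi-1\|_2+\sigma(\theta)\big)$. Moreover, $F=F_1+F_2$, where*
$$F_1(\theta)=\tfrac12\mathbf E\chi(\theta+Z),\qquad|F_2^{(i)}(\theta)|\le C\sigma(\theta)\chi(\theta)\quad(i=0,1,2).$$

*Proof.* We have $Y=\Xi\,(1+h(X)\cos U)$. By the Cauchy–Schwarz inequality, replacing $\Xi$ by $1$ changes each expectation in (6) by at most $C\|\Xi-1\|_2$. Also,
$$(1+h\cos U)^2=v+2h\cos U+\tfrac12h^2\cos2U.$$
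In view of (5), it remains to bound $\mathbf E[Z^ih(X)^j\cos(jU)]$ for $i\le2$ and $j\in\{1,2\}$. These terms vanish in case (a).

In cases (b) and (c) we have $|U''|\le U'$. For a smooth function $u$ that decays rapidly together with its derivative, integration by parts gives
$$\Big|\int u\cos(jU)\,dx\Big|\le\int\frac{|u|+|u'|}{U'}\,dx. \tag{8}$$
Apply this with $u(x)=(x-\theta)^ih(x)^j\varphi(x-\theta)$, where $\varphi$ is the standard normal density. The functions $h$ and $h'$ are bounded, and
$$\frac1{1+(\theta+z)^2}\le\frac{2(1+z^2)}{1+\theta^2}. \tag{9}$$
Thus the right side of (8) is at most $C\sigma(\theta)$.

For the second assertion, note that
$$F_2^{(i)}(\theta)=\tfrac12\mathbf E\big[\mathrm{He}_i(Z)\chi(X)h(X)\cos U\big].$$
This vanishes in case (a). In the other cases, apply (8) again, using $|\chi'|\le\chi$ and $\chi(\theta+z)\le\chi(\theta)e^{|z|}$. $\blacksquare$

### C.3 Proof of Theorem 1

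The reward is (7) with $\chi(x)=1/(1+x^2)$ and phase (c).

**Step 1. The exact iteration.** The function $F_1$ is even. For $\theta>0$,
$$F_1'(\theta)=\tfrac12\int_0^\infty\chi'(x)\big[\varphi(x-\theta)-\varphi(x+\theta)\big]dx<0.$$
Also $F_1''(0)=\tfrac12\mathbf E[Z\chi'(Z)]<0$. By (9) and dominated convergence, $\theta^3F_1'(\theta)\to-1$ as $\theta\to\infty$. Hence there is an $r_0>0$ such that
$$F_1''(\theta)\le-c\quad(|\theta|\le r_0),\qquad|F_1'(\theta)|\ge c(1+\theta^2)^{-2}\quad(|\theta|\ge r_0).$$

Lemma 9 bounds $|F_2'|$ and $|F_2''|$ by $C\omega^{-1}(1+\theta^2)^{-2}$. Fix $\omega$ large enough that $F'>0$ on $(-\infty,-r_0]$, $F'<0$ on $[r_0,\infty)$, and $F''<0$ in between. Then $F$ has a unique critical point $\theta^*$, which is its global maximizer.

The map $M$ is nondecreasing and fixes $\theta^*$, and $M(\theta)-\theta$ has the sign of $\theta^*-\theta$. Every orbit is therefore monotone and bounded, and converges to the unique fixed point. This proves (i).

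**Step 2. Drift outside a compact set.** Fix $N\ge N_0$. As $|\theta|\to\infty$, we have $\sigma(\theta)\to0$, and $\|\Xi-1\|_2\to0$ by dominated convergence. Lemmas 8 and 9 give an $R=R(N)$ such that
$$\mathbf E[\psi(\theta_{t+1})-\psi(\theta_t)\mid\mathcal F_t]\ge c_0/N\qquad\text{when }|\theta_t|\ge R. \tag{10}$$

At every state, $|\psi(\theta_{t+1})-\psi(\theta_t)|\le C\max_{j\le N}|Z_j|$. The increments therefore have exponential moments that are bounded uniformly in the state. We draw two consequences.

First, the martingale part of $\psi(\theta_t)$ is $o(t)$ almost surely. By (10), the chain cannot stay in $(-\infty,-R]$ forever.

Second, for small enough $\lambda>0$, the process $e^{-\lambda\psi(\theta_t)}$ is a supermartingale while $\theta_t\ge R$. This follows from (10) and the inequality $e^{-y}\le1-y+y^2e^{|y|}$. Choose $R'>R$ with $e^{-\lambda(\psi(R')-\psi(R))}\le1/2$. By optional stopping, a chain started in $[R',\infty)$ stays in $[R,\infty)$ forever with probability at least $1/2$.

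**Step 3. Escape.** From any point of $[-R,\infty)$, all $N$ sampled actions exceed $R'$ with probability at least $p=\mathbf P(Z>R+R')^N>0$. Their weighted average then exceeds $R'$ too.

Let $\mathcal E$ be the event that $\theta_t\ge R$ for all sufficiently large $t$. We have shown that $\mathbf P(\mathcal E)\ge p/2$ from every starting point. The Markov property gives $\mathbf P(\mathcal E\mid\mathcal F_t)\ge p/2$ for all $t$, so $\mathbf P(\mathcal E)=1$ by Lévy's zero-one law.

By (10) and the first consequence in Step 2, $\liminf_t\psi(\theta_t)/t\ge c_0/N$ almost surely. Since $\psi'$ is positive and bounded, $\liminf_t\theta_t/t\ge c/N$. Finally, (9) gives $F(\theta)\le4/(1+\theta^2)$, which proves (ii). $\blacksquare$

### C.4 Proof of Theorem 2

Use (7) with
$$\chi(x)=\exp\Big(-\frac\kappa N\sqrt{1+x^2}\Big),$$
where $\kappa\in(0,1]$ is a small absolute constant. Take phase (a) for the first assertion and phase (b) for the second. In case (a), $F=F_1$ is even and is log-concave by (A5), so it is maximized at zero.

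We have $|\Xi-1|\le(\kappa/N)|Z|e^{|Z|}$. By Lemma 9, condition (6) holds at every $\theta$ once $\kappa$ is small and $N_0$ is large. Lemma 8 then shows that $\psi(\theta_T)$ is at least $c_0T/N$ plus a centered martingale of variance at most $CT/N$. Chebyshev's inequality gives an absolute constant $c_1>0$ such that
$$\mathbf P(\theta_T\ge c_1T/N)\ge1-CN/T.$$

The inequality $\sqrt{1+x^2}\ge x$ and Jensen's inequality give, respectively,
$$F_1(\theta)\le\tfrac12e^{-\kappa\theta/N+\kappa^2/(2N^2)},\qquad F_1(0)\ge\tfrac12e^{-\sqrt2\kappa/N}.$$
Since $F_1\ge c\chi$, Lemma 9 gives $F=F_1\,(1+O(N^{-2}))$ in both cases. After enlarging $N_0$, we obtain $F_0\ge1/4$ and
$$F(\theta)/F_0\le e^{-\kappa(\theta-3)/N}.$$
This proves (3) for $T\ge6N/c_1$. For smaller $T$, (3) is vacuous once $C\ge6/c_1$. $\blacksquare$

## Appendix D. Proof of Theorem 3

Put $\alpha=25K^2d\Lambda/N$. Since $\Lambda/F_0\ge2$, enlarging the exponent in $A$ makes $A$ exceed any fixed polynomial in $K$, $\Lambda$ and $1/f$. The condition $\varepsilon\le1/2$ implies $N\ge2Ad$, and it implies $N\ge2Ad^3$ in the general case.

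**Step 1. A good event.** Let $S=\sum_{i=s}^{t-1}\eta_i$ and $\nu=K(t-s)/N$. Lemma 5 gives $\mathbf Ee^{\langle u,S\rangle}\le e^{\nu|u|^2/2}$. Averaging over $u\sim\mathcal N(0,I/(2\nu))$ yields $\mathbf Ee^{|S|^2/(4\nu)}\le2^{d/2}$. Hence
$$\mathbf P\big(|S|^2>4\nu(d+2\Lambda)\big)\le e^{-2\Lambda}.$$
If $t-s\le N$, the corresponding sum of the $b_i$ has norm at most $K\sqrt{(t-s)/N}$.

We have $T^2e^{-2\Lambda}+Te^{-Nf/8}\le\delta/2$. So with probability at least $1-\delta/2$, the identity $\xi_t=b_t+\eta_t$ holds for all $t<T$ with $F(\theta_t)\ge f$, and
$$\Big|\sum_{i=s}^{t-1}\xi_i\Big|\le\sqrt{\alpha(t-s)} \tag{11}$$
whenever $s<t\le\min(s+N,T)$ and $F(\theta_i)\ge f$ for all $s\le i<t$. We work on this event.

**Step 2. Dimension one.** Choose an integer $k$ with $2\le k\le C\Lambda$ and $\sqrt{(k+1)!}/(k-1)!\le1/N$. By (4), on any interval of length at most one, a Taylor polynomial of degree $k$ approximates $F$, $F'$ and $F''$ to within $1/N$.

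Suppose that $F$ has oscillation at most $D$ on an interval of length $\ell_0\le1$, where $D\ge1/N$. Subtracting a constant from the Taylor polynomial and applying (A4) twice gives, on that interval,
$$|F'|\le5k^2D/\ell_0,\qquad|F''|\le9k^4D/\ell_0^2. \tag{12}$$

Put $D_0=10k^4\alpha$ and $\tau=\lfloor f/(10k^2D_0)\rfloor$, so that $1\le\tau\le N$. We claim that if $F(\theta_s)\ge f+D_0$, then
$$F(\theta_t)\ge F(\theta_s)-D_0\qquad\text{for }s\le t\le\min(s+\tau,T). \tag{13}$$

Let $I$ be the connected component of $\{F\ge F(\theta_s)-D_0\}$ that contains $\theta_s$. Suppose that the chain leaves $I$ during this period. By symmetry, assume that its first exit is beyond the right endpoint $\beta$. Then $F(\beta)=F(\theta_s)-D_0$. Up to the exit time, (11) holds, so Lemma 6 applies with $q=L$.

Let $I_0=[\max(\theta_s,\beta-1),\beta]$, let $\ell_0>0$ be its length, and put $D=\max_{I_0}F-F(\beta)$. This is the oscillation of $F$ on $I_0$. There are two cases.

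- *Suppose $D\ge D_0$.* The mean value theorem gives a point of $I_0$ at which $F'\le-D/\ell_0$. By (12), there is a subinterval of length $\ell=\ell_0/(18k^4)$ on which $F'\le-\gamma$, where $\gamma=D/(2\ell_0)$. Since $F\le1$, we also have $L'\le-\gamma$ there. Lemma 6 gives
$$\ell\le-\gamma j+\sqrt{\alpha j}\le\frac\alpha{4\gamma}.$$
This is impossible, because $\gamma\ell=D/(36k^4)\ge10\alpha/36>\alpha/4$.

- *Suppose $D<D_0$.* Then $\theta_s\notin I_0$, so $\ell_0=1$. By (12), applied with $D_0$, we have $L'\le5k^2D_0/f$ on $I_0$. Lemma 6 gives
$$1\le\frac{5k^2D_0\tau}f+\sqrt{\alpha\tau}\le\frac12+\frac1{10},$$
which is again impossible.

This proves (13). Apply it on consecutive blocks of length $\tau$. The total decrease of $F$ is at most
$$D_0(1+T/\tau)\le D_0+20k^2D_0^2T/f\le\varepsilon F_0.$$
Since $\varepsilon F_0\le f$, the hypothesis of (13) holds at the start of each block by induction. Hence $\mathrm{Loss}_T\le\varepsilon$.

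**Step 3. Log-concave objectives.** Put $J=-L$ and $y_t=M(\theta_t)$. Convexity of $J$ and (2) give, for all $z$ and $\xi$,
$$J(y_t+\xi)-\tfrac12|\xi|^2-J(z)\le\tfrac12|\theta_t-z|^2-\tfrac12|y_t-z|^2. \tag{14}$$

Fix $1\le n<T$, and put $\mu_t=1/(n+1-t)$ for $0\le t\le n$. Define
$$z_0=y_0,\qquad\mu_tz_t=\mu_{t-1}z_{t-1}+(\mu_t-\mu_{t-1})y_{t-1},\qquad E_t=\mu_t(y_t-z_t).$$
Then $E_t$ is $\mathcal F_t$-measurable, $E_0=0$, and $\mu_t(\theta_t-z_t)=E_{t-1}+\mu_t\xi_{t-1}$.

Write $J_t=J(y_t)$ for $t<n$, and $J_n=J(\theta_{n+1})-\frac12|\xi_n|^2$. Since $1/\mu_t=1/\mu_{t-1}-1$, inequality (14) gives, for $1\le t\le n$,
$$\mu_t\big(J_t-J(z_t)\big)\le\frac{|E_{t-1}|^2}{2\mu_{t-1}}-\frac{|E_t|^2}{2\mu_t}+\langle\xi_{t-1},E_{t-1}\rangle-\frac{|E_{t-1}|^2}2+\frac{\mu_t|\xi_{t-1}|^2}2.$$

By convexity, $\mu_tJ(z_t)\le\mu_0J_0+\sum_{s<t}(\mu_{s+1}-\mu_s)J_s$. Since $(n-s)(\mu_{s+1}-\mu_s)=\mu_s$, it follows that
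$$\sum_{t=1}^n\mu_tJ(z_t)\le J_0+\sum_{s=1}^{n-1}\mu_sJ_s.$$
Summing the previous inequality over $t$ and using $J_0\le J(\theta_0)$, we obtain
$$J(\theta_{n+1})-J(\theta_0)\le\sum_{t<n}\Big(\langle\xi_t,E_t\rangle-\tfrac12|E_t|^2\Big)+\frac{2+\log T}2\max_{t\le n}|\xi_t|^2. \tag{15}$$

By Lemma 5, the exponential of
$$\frac N{2K}\sum_{t<n}\Big(\langle\eta_t,E_t\rangle-\tfrac14|E_t|^2\Big)$$
has expectation at most one. Outside an event of probability at most $Te^{-\Lambda}\le\delta/2$, the sum in this expression is therefore at most $2K\Lambda/N$ for every $n<T$. Moreover, $\langle b_t,E_t\rangle-\frac14|E_t|^2\le K^2/N^2$.

If $F(\theta_t)\ge f$ for all $t\le n$, then (11) and (15) give
$$J(\theta_{n+1})-J(\theta_0)\le\frac{K^2T}{N^2}+\frac{2K\Lambda}N+\frac{(2+\log T)\alpha}2\le\varepsilon.$$
The same bound holds for $n=0$ by (2). Thus $F(\theta_{n+1})\ge(1-\varepsilon)F_0\ge f$, and induction on $n$ completes this case.

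**Step 4. Arbitrary objectives.** For a large absolute constant $C_2$, now put
$$\tau=\big\lfloor(C_2K^8d^2\alpha)^{-1/3}\big\rfloor,\qquad\rho^2=20d\alpha\tau.$$
Since $N\ge2Ad^3$, we have $1\le\tau\le N$. Substituting these definitions and using $K^{-1/3}\le f$ gives
$$K\rho^2\sqrt\tau\le\sqrt\alpha,\qquad2K^4\rho^3\le d\alpha,\qquad2K\rho\le F_0/10. \tag{16}$$

We divide time into blocks. Suppose that a block starts at time $s$ with $L(\theta_s)\ge L(\theta_0)-1/2$. Since $F$ is $1$-Lipschitz, (16) implies that $F\ge f$ on the ball of radius $2K\rho$ about $\theta_s$. Write $g=\nabla L(\theta_s)$ and $H=\nabla^2L(\theta_s)$.

If $|g|^2\ge\alpha$, the block consists of one round. By (2) and (11), this round does not decrease $L$.

Otherwise put $u_i=\theta_{s+i}-\theta_s$. End the block at the first $n$ for which $|u_n|>\rho$, $n=\tau$, or $s+n=T$. For $i<n$,
$$u_{i+1}=u_i+g+Hu_i+\tilde\xi_i,\qquad|\tilde\xi_i-\xi_{s+i}|\le K\rho^2.$$
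By (11) and (16), any $j$ consecutive terms $\tilde\xi_i$ have a sum of norm at most $2\sqrt{\alpha j}$. In particular, $|u_i|\le K\rho+3\sqrt\alpha\le2K\rho$ for all $i\le n$.

In an orthonormal eigenbasis of $H$, each coordinate of $u_i$ follows a recursion of the form in Lemma 6, with $4\alpha$ in place of $\alpha$. Its function $q$ is quadratic with $q(0)=0$, and the required monotonicity follows from (1).

Suppose that a coordinate of $u_i$ equals $\beta\ne0$. By reflection, assume $\beta>0$. The affine function $q'$ has mean $q(\beta)/\beta$ on $[0,\beta]$, so it is at most this value on one half of that interval. Lemma 6 gives a $j\le\tau$ with $\beta/2\le jq(\beta)/\beta+2\sqrt{\alpha j}$. Therefore
$$q(\beta)\ge\frac{\beta^2}{2j}-2\beta\sqrt{\frac\alpha j}\ge\frac{\beta^2}{4j}-4\alpha\ge\frac{\beta^2}{4\tau}-4\alpha.$$
The final bound also holds when $\beta=0$.

Sum over the coordinates. The cubic Taylor remainder of $L$ is at most $K(2K\rho)^3/6\le d\alpha$, by (16). Hence
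$$L(\theta_{s+i})-L(\theta_s)\ge\frac{|u_i|^2}{4\tau}-5d\alpha\qquad(i\le n).$$

A block that ends with $|u_n|>\rho$ therefore has no net loss, and the loss at any time within a block is at most $5d\alpha$. At most $T/\tau$ blocks have full length. Consequently, for every $t\le T$,
$$L(\theta_0)-L(\theta_t)\le5d\alpha(1+T/\tau)\le Ad^3\big(N^{-1}+TN^{-4/3}\big)=\varepsilon.$$
Since $\varepsilon\le1/2$, the assumption at the start of each block holds by induction. Thus $\mathrm{Loss}_T\le1-e^{-\varepsilon}\le\varepsilon$. $\blacksquare$

## Appendix E. Proof of Theorem 4

**Step 1. Reversibility.** The accepted actions are independent, with density $w(x)/F(\theta)$ relative to $\mathcal N(\theta,I_d)$. For an ordinary sample from $\mathcal N(\theta,I_d)$, the mean is independent of the residuals $R_j=X_j-\bar X$, whose joint law does not depend on $\theta$.

Let $\varphi_N$ be the density of $\mathcal N(0,I_d/N)$, and put
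$$G(y)=\mathbf E\prod_{j=1}^Nw(y+R_j)\in[0,1].$$
The transition density of Algorithm 2 is then
$$P(\theta,y)=\frac{\varphi_N(y-\theta)\,G(y)}{F(\theta)^N}. \tag{17}$$
With $\pi=GF^N$, the expression $\pi(\theta)P(\theta,y)=G(\theta)\varphi_N(y-\theta)G(y)$ is symmetric in $\theta$ and $y$. Hence the possibly infinite measure $\pi(\theta)\,d\theta$ is invariant.

**Step 2. The mass of the low-reward region.** Put $m=F_0e^{-\varepsilon}$ and
$$B=\{y:\ |y-\theta_0|_\infty\le Tr,\ F(y)<m\}.$$
Cover $B$ by at most $\lceil2Tr\sqrt N\rceil^d$ cubes of side $N^{-1/2}$. Suppose that one of these cubes, $\mathcal C$, contains a point $z\in B$. Since $P(z,\cdot)$ integrates to one,
$$m^N\ge F(z)^N\ge\int_{\mathcal C}\varphi_N(y-z)G(y)\,dy\ge e^{-d/2}\varphi_N(0)\int_{\mathcal C}G.$$
Writing $\Gamma=e^{d/2}\lceil2Tr\sqrt N\rceil^d$ and summing over the cubes, we obtain
$$\varphi_N(0)F_0^{-N}\int_BG\le\Gamma e^{-N\varepsilon}. \tag{18}$$

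**Step 3. The probability of visiting that region.** By (17) and (18), $\mathbf P(\theta_1\in B)\le\Gamma e^{-N\varepsilon}$.

On $\{F\ge m\}$, the density of $\theta_1$ is at most $\varphi_N(0)F_0^{-N}m^{-N}\pi$. Invariance of $\pi$ preserves this bound under further transitions. Since $\pi\le m^NG$ on $B$, (18) gives
$$\mathbf P\big(F(\theta_1)\ge m,\ \theta_t\in B\big)\le\Gamma e^{-N\varepsilon}\qquad(t\ge2).$$

**Step 4. Conclusion.** From a state with $F\ge m$, formula (17) and the Gaussian tail bound show that a step of sup-norm greater than $r$ has probability at most
$$2d\,m^{-N}e^{-Nr^2/2}=2d\,e^{N\varepsilon-2N}\le2d\,e^{-N\varepsilon}.$$

If $\mathrm{Loss}_T>\varepsilon$, there is a first time $t\le T$ at which $F(\theta_t)<m$. Either one of the first $t$ steps exceeded $r$ in sup-norm, or $\theta_t\in B$. If $t\ge2$, then also $F(\theta_1)\ge m$. A union bound gives
$$\mathbf P(\mathrm{Loss}_T>\varepsilon)\le T(\Gamma+2d)e^{-N\varepsilon}.$$
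Since $Tr\sqrt N\ge2$, we have $\Gamma\le(4.2\,Tr\sqrt N)^d$ and $2d\le(1.8\,Tr\sqrt N)^d$. Their sum is at most $(6Tr\sqrt N)^d$. $\blacksquare$
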